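\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ques}[thm]{Question}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Identification from moments]{Generic Pencils and Rational Functions in Sufficiently Many Free Semicircular Elements Are Identified by Their Size and Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study self-adjoint rational functions of free semicircular elements, scalar or matrix valued, which are bounded Schur complements of a Hermitian linear pencil of size $m$ in $n\geq 2m$ variables. For coefficients outside an algebraic hypersurface, we prove that the first $4^{m^2}$ scalar moments determine the function among all those given by pencils of size at most $m$. The only ambiguities are an orthogonal change of variables, a unitary conjugation, and complex conjugation of the coefficients. In particular, for each $m$, the scalar distribution of a generic $M_m(\C)$-valued semicircular element determines its mean and its covariance map up to these symmetries. We deduce the same result within a family of cubic polynomials; general scalar polynomials are not covered. We also show that a sum of one-variable polynomials in distinct free semicircular elements is semicircular only if each has degree at most one.
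\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{introduction}

\noindent By Cram\'er's theorem, independent random variables with a normal sum are themselves normal. This is an identification theorem: the law of the output reveals the structure of the input. Its free analogue is false \cite{BV95}. Mizuta \cite{Mi19} asked what remains true for polynomials in free independent standard semicircular elements $s_1,s_2,\dots$. He proposed to identify a polynomial by comparing moments, and computed the moments from a representation of a rational series by matrices. This strategy raises the following question.

\begin{ques}\label{question}
How much of a self-adjoint function $f$ can be recovered from the moments of the single operator $f(s_1,\dots,s_n)$?
\end{ques}

Rotating the variables does not change the moments, and neither does conjugating the coefficients. We show that for a generic matrix representation with enough variables, nothing else is lost.

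Fix integers $1\leq k\leq m$ and write $M_m=M_m(\C)$. For a tuple $A=(A_0,\dots,A_n)$ of Hermitian matrices in $M_m$, put
\[
L_A(x)=A_0+\sum_{i=1}^nA_ix_i=\begin{pmatrix}L_{11}&L_{12}\\ L_{21}&L_{22}\end{pmatrix},
\qquad f_A=L_{11}-L_{12}L_{22}^{-1}L_{21},
\]
where $L_{11}$ has size $k$. We call $A$ \emph{admissible} if $L_{22}(s)$ has a bounded inverse. This defines a nonempty open set of tuples. The moments of $f_A(s)$ are taken with respect to the normalized trace.

For $k=1$, $f_A$ is a scalar rational function, written in the form used in \cite{HMS18}. For $k=m$, every tuple is admissible and $f_A=L_A$ is an arbitrary self-adjoint matrix polynomial of degree at most one.

\begin{thm}\label{main}
Let $1\leq k\leq m$ and $n\geq 2m$. There is a nonzero polynomial $\Delta$ on $M_m^{n+1}$ with the following property. Let $A$ be admissible with $\Delta(A)\neq0$. Let $A'$ be any admissible tuple with the same $k$ and $m$, in any number $n'\geq n$ of variables. If the first $4^{m^2}$ moments of $f_A(s)$ and $f_{A'}(s)$ agree, then
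\[
f_{A'}(x)=Uf_A(Ox)U^*\qquad\text{or}\qquad f_{A'}(x)=Uf_{\bar A}(Ox)U^*
\]
for some $U\in U(k)$ and $O\in O(n')$.
\end{thm}

Here $\bar A$ is the entrywise conjugate of $A$, and $f_A$ is regarded as a function of $n'$ variables. Both sides have power series expansions at $0$, and the conclusion is an identity of these series. For $k=1$ the matrix $U$ cancels, and $f_{\bar A}$ is $f_A$ with every word reversed. Competitors of smaller size, or in fewer variables, are included by adding a constant invertible block or zero coefficients. Almost every Hermitian tuple satisfies $\Delta(A)\neq0$.

For $k=m$, the distribution of $f_A(s)$ is the limiting eigenvalue distribution of $A_0\otimes1+\sum A_i\otimes X_i$, where the $X_i$ are independent GUE matrices. Thus this one measure generically determines the mean $A_0$ and the whole covariance map $X\mapsto\sum A_iXA_i$, up to a common unitary conjugation and transposition. Taking $n\geq\max(m^2,2m)$ covers the full parameter space of $M_m$-valued semicircular elements.

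For scalar polynomials we obtain the following. Let $c_1,\dots,c_m$ be standard circular elements built from $2m$ further free semicircular variables, and put
\[
p_A=\sum_{a,b=1}^mc_a^*\,L_A(s)_{ab}\,c_b .
\]

\begin{cor}\label{cubic}
Let $n\geq2m$. For almost every Hermitian $A\in M_m^{n+1}$ and every Hermitian $A'\in M_m^{n+1}$, the cubic polynomials $p_A$ and $p_{A'}$ have the same distribution only if they differ by an orthogonal change of variables and possibly a reversal of all words.
\end{cor}

One step of the proof also answers \cite[Question 1.1]{Mi19} affirmatively, up to additive constants which cancel in the sum. No genericity is needed here.

\begin{thm}\label{cramer}
Let $p_1,\dots,p_l$ be real polynomials of one variable. If $p_1(s_1)+\dots+p_l(s_l)$ is semicircular, or more generally has finitely many nonzero free cumulants, then every $p_i$ has degree at most one.
\end{thm}

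\begin{rmk}
An exceptional set is necessary in Theorem \ref{main}: for $k=m$, every tuple with $A_0=0$ and $\sum A_i^2=1$ gives the semicircular law. We do not know how far the bound $n\geq2m$ can be lowered. We have not settled Question \ref{question} for generic scalar polynomials of a given degree; Remark \ref{limits} explains where the method stops.
\end{rmk}

Section \ref{related} discusses earlier work. Section \ref{preliminaries} studies all the complex solutions of the Dyson equation. We prove Theorem \ref{main} and Corollary \ref{cubic} in Section \ref{identification}, and Theorem \ref{cramer} in Section \ref{sums}.

\section{Related Work}\label{related}

\noindent We first review identification results, and then the sources of our tools.

\subsection{Identification Problems}
The fourth moment detects the semicircular law inside a fixed Wigner chaos \cite{KNPS12}, and Cram\'er-type statements for Wigner integrals are studied in \cite{BB13}. These results concern one particular law.

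The closest result to ours that we know is due to Hayase \cite{Ha19}. He proved that the parameters of the compound Wishart and signal-plus-noise models are determined by their spectral distributions up to rotation. There the form of the noise is fixed, and one recovers the spectrum of a parameter matrix, and a noise level, by free deconvolution. In Theorem \ref{main}, the whole covariance map and its position relative to $A_0$ are unknown.

Shamovich and Vol\v ci\v c \cite{SV25} characterize pairs of non-commutative polynomials which have the same spectrum at \emph{every} tuple of matrices. We use a single tuple of operators. An analogous inverse problem, for the density of states of discrete periodic Schr\"odinger operators, is treated by algebraic geometry in \cite{GKT93}.

\subsection{The Dyson Equation and Algebraic Geometry}
Cauchy transforms of polynomials in semicircular elements are algebraic \cite{SS15}. For pencils and rational functions they are computed from the matrix Dyson equation \cite{HRS07,HMS18}. The action in Lemma \ref{variation} is known; see \cite{MS24,Ka26} for related formulas for Fuglede--Kadison determinants.

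The variety $GH=HG=0$ which appears below was studied by Strickland \cite{St82}. Proposition \ref{cm} belongs to that theory, and we include a proof for completeness. The idea of proving generic injectivity by differentiating a hypothetical family of counterexamples comes from the variational Torelli theorems of Hodge theory, such as \cite{Do83}.

\section{Preliminaries}\label{preliminaries}

\noindent All varieties are complex. Density of a subset of a variety refers to the Zariski topology, and a property holds \emph{generically} if it holds on a dense Zariski open set.

\subsection{Free Probability and the Dyson Equation}
Let $\tau$ be the trace of the $W^*$-probability space containing the $s_i$; see \cite{MS17} for background. Let $\Tr$ be the unnormalized trace on $M_m$, and put $E=\diag(1_k,0)\in M_m$.

\begin{defn}
Let $\mc S$ be the space of linear maps $\eta:M_m\to M_m$ such that $\Tr(X\eta(Y))=\Tr(Y\eta(X))$. Such a map is determined by the quadratic form $q_\eta(G)=\Tr(G\eta(G))$. A \emph{model} is a pair $(A_0,\eta)\in M_m\times\mc S$. We put
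\begin{align*}
\gamma_\eta(G)&=G^{-1}+\eta(G)\qquad(G\in GL_m),\\
C(A_0,\eta)&=\{(z,G)\mid \gamma_\eta(G)=zE-A_0\},\\
\Sigma(A_0,\eta)&=\{(z,\Tr(EG))\mid (z,G)\in C(A_0,\eta)\}.
\end{align*}
We write $y=\Tr(EG)$. A complex tuple $A$ defines the model $(A_0,\eta_A)$, where $\eta_A(X)=\sum_{i\geq1}A_iXA_i$.
\end{defn}

The set $C(A_0,\eta)$ is closed in $\C\times M_m$, since it is cut out by the $m^2$ quadratic equations $G(zE-A_0-\eta(G))=1$.

\begin{prop}\label{physical}
Let $A$ be admissible, and let $\mu_j$ be the moments of $f_A(s)$. For large $|z|$, the matrix $G(z)=(\mathrm{id}\otimes\tau)((zE-L_A(s))^{-1})$ satisfies
\[
(z,G(z))\in C(A_0,\eta_A),\qquad \Tr(EG(z))=k\sum_{j\geq0}\mu_jz^{-j-1},
\]
and the differential of $\gamma_{\eta_A}$ is invertible at $G(z)$.
\end{prop}

\begin{proof}
By the Schur complement formula, $zE-L_A(s)$ is invertible, and the upper left block of its inverse is $(z-f_A(s))^{-1}$. The holomorphic map
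\[
B\mapsto(\mathrm{id}\otimes\tau)\Big(\big(B-\textstyle\sum_{i\geq1}A_is_i\big)^{-1}\Big)
\]
is a right inverse of $\gamma_{\eta_A}$ when $\operatorname{Im}B>0$ \cite{HRS07}. This identity persists on the connected component of the domain containing those $B$, and that component contains $zE-A_0$ for large $|z|$. Differentiating the identity gives the last assertion.
\end{proof}

A pair $(g,h)\in GL_m^2$ transforms a tuple by $A_i\mapsto gA_ih$, and a model by
\[
(A_0,\eta)\mapsto(gA_0h,\eta^{g,h}),\qquad \eta^{g,h}(X)=g\,\eta(hXg)\,h .
\]
Let $\mc G$ be the group of these transformations with $gEh=E$. It is connected, because the condition means
\begin{equation}\label{gauge}
g=\begin{pmatrix}T&*\\0&*\end{pmatrix},\qquad h=\begin{pmatrix}T^{-1}&0\\ *&*\end{pmatrix},\qquad T\in GL_k .
\end{equation}
The \emph{transpose} of a model is $(A_0^T,\,X\mapsto\eta(X^T)^T)$. Two models are \emph{equivalent} if they differ by an element of $\mc G$ and possibly a transposition. Equivalent models have the same set $\Sigma$.

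A tangent vector $v=(\dot A_0,\dot\eta)$ to the space of models is determined by the polynomial
\[
F_v(G)=\Tr(\dot A_0G)+\tfrac12q_{\dot\eta}(G).
\]
Taking $g=1+\varepsilon Y$ and $h=1+\varepsilon X$, we see that $v$ is tangent to the $\mc G$-orbit of $(A_0,\eta)$ if and only if
\begin{equation}\label{tangent}
F_v(G)=\Tr\big((XG+GY)(A_0+\eta(G))\big)\quad\text{for some $X,Y$ with } EX+YE=0 .
\end{equation}

\begin{lem}\label{variation}
Let $(A_0(u),\eta(u))$ be a holomorphic family of models with velocity $v$. Let $G(z,u)$ be a holomorphic solution of $\gamma_{\eta(u)}(G)=zE-A_0(u)$. Then
\begin{equation}\label{var}
\partial_uy=-\partial_zF_v(G).
\end{equation}
For fixed $u$ we also have
\begin{equation}\label{primitive}
y\,dz=\tfrac12\,dq_\eta(G)-d\log\det G,\qquad \Tr(A_0G)=zy-m-q_\eta(G).
\end{equation}
\end{lem}

\begin{proof}
Multiplying the equation by $G$ and taking traces gives the last identity. The equation says that $G$ is a critical point of the action
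\[
\Lambda=\Tr((zE-A_0)G)-\tfrac12q_\eta(G)-\log\det G .
\]
Along the solution we therefore have $\partial_z\Lambda=y$ and $\partial_u\Lambda=-F_v(G)$, while $\Lambda=m+\frac12q_\eta(G)-\log\det G$. The other two identities follow.
\end{proof}

\subsection{Quadrics through the Solutions}
Let $G,H$ be $m\times m$ matrices of commuting indeterminates, and let
\[
R=\C[G,H,t]/(GH-t^21,\ HG-t^21),
\]
with every variable in degree one.

\begin{prop}\label{cm}
The ring $R$ is a Cohen--Macaulay domain of dimension $m^2+1$.
\end{prop}

\begin{proof}
For a dominant weight $\nu\in\Z^m$, let $V_\nu$ be the irreducible representation of $GL_m$, and put $|\nu|=\sum|\nu_i|$. Let $V=\C^m$. Let $T^{a,b}$ be the quotient of $V^{\otimes a}\otimes V^{*\otimes b}$ by the tensors which contain the identity of $V\otimes V^*$ in some pair of slots. Under $GL_m\times S_a\times S_b$, it is the direct sum of the $V_\nu\otimes[\nu^+]\otimes[\nu^-]$, where the positive and negative parts $\nu^\pm$ of $\nu$ are partitions of $a$ and $b$, and brackets denote Specht modules \cite{Ko89}.

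The part of $R/tR=\C[G,H]/(GH,HG)$ of bidegree $(a,b)$ is the space of $S_a\times S_b$-coinvariants of $T^{a,b}\otimes(T^{a,b})^*$. Hence
\[
\dim(R/tR)_j=\sum_{|\nu|=j}(\dim V_\nu)^2,\qquad \dim R_j\leq\sum_{|\nu|\leq j}(\dim V_\nu)^2 .
\]
Map $R$ to $\C[GL_m][t]$ by $G\mapsto tg$ and $H\mapsto tg^{-1}$. The image of $R_j$ contains $t^j$ times every matrix coefficient of every $V_\nu$ with $|\nu|\leq j$. Comparing dimensions, the map is injective and
\[
R=\bigoplus_{j\geq0}\ \bigoplus_{|\nu|\leq j}t^j\,V_\nu^*\otimes V_\nu .
\]
So $R$ is a domain of dimension $m^2+1$.

The invariants in $R$ of a maximal unipotent subgroup of $GL_m^2$ form the semigroup algebra of the lattice points of the polyhedral cone $\{(\nu,j)\mid\nu\text{ dominant},\ |\nu|\leq j\}$. This is a normal toric ring, so it has rational singularities. An affine variety with an action of a connected reductive group has rational singularities whenever its ring of invariants under a maximal unipotent subgroup does \cite{Po87}. Thus $R$ has rational singularities, and is Cohen--Macaulay.
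\end{proof}

Let $\delta$ be the degree of $\operatorname{Proj}R\subset\mathbb P^{2m^2}$. It depends only on $m$.

\begin{defn}
A map $\eta\in\mc S$ is \emph{regular} if $\Gamma\eta(\Gamma)=\eta(\Gamma)\Gamma=0$ implies $\Gamma=0$.
\end{defn}

\begin{lem}\label{fiber}
If $\eta$ is not regular, every fiber of $\gamma_\eta$ has fewer than $\delta$ isolated points. If $\eta$ is regular, the following hold.
\begin{enumerate}
\item The map $\gamma_\eta$ is finite and flat of degree $\delta$, and $\|G\|+\|G^{-1}\|\leq K(1+\|\gamma_\eta(G)\|)$ for some constant $K$.
\item The product of $\det G$ over a fiber, counted with multiplicities, is a nonzero constant independent of the fiber.
\item Suppose $\gamma_\eta^{-1}(B)$ has $\delta$ distinct points. Then $d\gamma_\eta$ is invertible at each of them, and no nonzero linear form is constant on this fiber. Every polynomial of degree at most two which is constant on it equals
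\[
\Tr\big((XG+GY)(\eta(G)-B)\big)+\mathrm{const}
\]
for some $X,Y\in M_m$.
\end{enumerate}
\end{lem}

\begin{proof}
The fiber over $B$ is the part $t\neq0$ of the section of $\operatorname{Proj}R$ by the linear space $H+\eta(G)=tB$. A linear section of a variety of degree $\delta$ has at most $\delta$ irreducible components \cite[Example 12.3.1]{Fu98}. If $\eta$ is not regular, the section contains a point $(\Gamma,-\eta(\Gamma),0)$, which accounts for at least one component. This proves the first assertion.

Let $\eta$ be regular. The $m^2+1$ linear forms given by $t$ and the entries of $H+\eta(G)$ have no common zero on $\operatorname{Spec}R$ except the origin. By homogeneity, this gives the inequality in (1). By Proposition \ref{cm}, $R$ is a free module of rank $\delta$ over the polynomial ring in these forms. Setting $t=1$ gives the rest of (1). The product in (2) is the norm of the unit $\det G$, so it is a unit of a polynomial ring.

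In (3), the fiber has length $\delta$, so it is reduced. The ring $R_B=R/(H+\eta(G)-tB)$ is free over $\C[t]$. Suppose a polynomial $P$ of degree at most $j$ vanishes on the fiber. Then $t^jP(G/t)$ is killed in $R_B$ by a power of $t$, hence is zero in $R_B$. But $R_B$ is the quotient of $\C[G,t]$ by the entries of
\[
G(tB-\eta(G))-t^21\qquad\text{and}\qquad(tB-\eta(G))G-t^21 .
\]
This ideal is zero in degree one, and is spanned by these entries in degree two.
\end{proof}

\subsection{Good Covariances}

\begin{defn}
A map $\eta\in\mc S$ is \emph{good} if it is regular, $\gamma_\eta^{-1}(E)$ has $\delta$ points, and $C(A_0,\eta)$ is irreducible for generic $A_0$.
\end{defn}

\begin{prop}\label{good}
If $n\geq2m$, then $\eta_A$ is good for generic $(A_1,\dots,A_n)\in M_m^n$.
\end{prop}

\begin{proof}
\emph{Regularity.} The matrices of rank $r\geq1$ form one $GL_m^2$-orbit, of dimension $2mr-r^2-1$ modulo scalars. So it suffices to show that the tuples for which $\Gamma=\diag(1_r,0)$ violates regularity have codimension at least $2mr-r^2$. Write $A_i=\left(\begin{smallmatrix}N_i&P_i\\Q_i&*\end{smallmatrix}\right)$ with $N_i\in M_r$. The conditions are
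\[
\sum N_i^2=0,\qquad\sum N_iP_i=0,\qquad\sum Q_iN_i=0 .
\]
Let $\alpha$ be the codimension of $\sum\operatorname{im}N_i$, and let $\beta=\dim\bigcap\ker N_i$. For fixed $N$, the last two conditions have codimension $(m-r)(2r-\alpha-\beta)$. It remains to show that the solutions $N$ of the first condition with given $\alpha,\beta$ have codimension at least $r^2+(m-r)(\alpha+\beta)$.

Suppose $e=\max(\alpha,\beta)\geq1$. Choosing the two subspaces first, we see that the codimension is at least
\[
n\big(r^2-(r-\alpha)(r-\beta)\big)-\alpha(r-\alpha)-\beta(r-\beta)\geq nre-(\alpha+\beta)(r-1).
\]
This suffices, because $nr\geq2mr\geq r^2+2(m-1)$ and $\alpha+\beta\leq2e$.

Suppose $\alpha=\beta=0$. Where $N\mapsto\sum N_i^2$ is a submersion, its zero set has codimension $r^2$. At any other point, some $Y\neq0$ anticommutes with every $N_i$. The map $N\mapsto NY+YN$ on $M_r$ has rank at least $r$. This is clear for scalar $Y$; otherwise evaluate at a vector $u$ with $u,Yu$ independent. So these other points have codimension at least $nr-(r^2-1)\geq r^2$.

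\emph{The fiber over $E$.} For a generic tuple, the equations $A_iY=Y'A_i$ force $Y$ and $Y'$ to be the same scalar. For $m\geq2$, this follows by semicontinuity from a tuple where $A_1=1$ and $A_2,A_3$ generate $M_m$. At such a tuple, $A\mapsto\eta_A(G)$ is a submersion for every invertible $G$. Indeed, a matrix $Z$ annihilating the image of the differential satisfies $GA_iZ+ZA_iG=0$ for all $i$. Then $ZG^{-1}$ and $-G^{-1}Z$ are the same scalar, so $Z=0$.

Thus $\{(A,G)\mid\gamma_{\eta_A}(G)=E\}$ is smooth over a dense open set of tuples. By generic smoothness, its generic fiber is reduced. It has $\delta$ points by Lemma \ref{fiber}(1).

\emph{Irreducibility.} Let $\eta$ be regular. For each branch hypersurface of the finite map $\gamma_\eta$, the translations preserving it form a proper linear subspace of $M_m$. The matrices $g^{-1}Eh^{-1}$ form an irreducible set which spans $M_m$. After replacing $\eta$ by $\eta^{g,h}$ for generic $(g,h)\in GL_m^2$, no branch hypersurface is therefore invariant under translation by $\C E$.

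Let $K_0$ be the function field of $M_m/\C E$. Embed it in $\C(GL_m)$ by $\gamma_\eta$, and let $K_1$ be its algebraic closure there. Affine space has no nontrivial connected finite cover unramified in codimension one. So if $K_1\neq K_0$, then $K_1$ ramifies along a hypersurface of $M_m/\C E$. The preimage of this hypersurface in $M_m$ would be a branch hypersurface of $\gamma_\eta$, which is impossible. Hence $K_1=K_0$. By Bertini's theorem the generic fiber of $GL_m\to M_m/\C E$ is irreducible, and these fibers are the curves $C(A_0,\eta)$.

The set of $(A_0,\dots,A_n)$ with irreducible curve is constructible, and we have shown that it is dense. So it contains a dense open set.
\end{proof}

\begin{rmk}\label{limits}
If $v^TA_iu=0$ for all $i\geq1$ and some nonzero vectors $u,v$, then $\Gamma=uv^T$ violates regularity. Such vectors always exist when $n\leq2m-2$. They also exist whenever $L_A$ has a constant entry, as the usual linearizations of nonlinear polynomials do. Our method does not apply directly in these cases.
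\end{rmk}

\section{Identification}\label{identification}

\noindent We prove the following complex statement, in which the covariance is any fixed good map, and then deduce Theorem \ref{main}.

\begin{thm}\label{complex}
Let $\eta$ be good. For generic $A_0$, the set $\Sigma(A_0,\eta)$ is an irreducible curve with $\delta$ points over a generic $z$. Moreover, every model $(A_0',\eta')$ with $\eta'$ regular and $\Sigma(A_0',\eta')\supseteq\Sigma(A_0,\eta)$ is equivalent to $(A_0,\eta)$.
\end{thm}

The plan is as follows. The primitive in \eqref{primitive} has a rational part and a logarithmic part, and the curve determines each of them separately. This allows us to rescale $A_0$ and $A_0'$ together while keeping the curves equal. Scaling them to zero shows that $\eta'$ does not depend on $A_0$ and that $A_0'$ depends linearly on $A_0$. Scaling them to infinity identifies the linear map.

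\begin{step}[Pair the solutions of two models]\label{pair}
We first show that $y$ separates the points of a generic fiber of $\gamma_\eta$. Otherwise two distinct local inverses $G_1,G_2$ of $\gamma_\eta$ have the same $y$ identically. Applying \eqref{var} with $\dot\eta=0$ and arbitrary $\dot A_0$, we find that $G_2-G_1$ is locally constant along each line $zE-A_0$. Choose such a line with $C(A_0,\eta)$ irreducible. Translation of $G$ by a nonzero constant then maps an infinite subset of this closed curve into the curve, and so preserves the curve. This contradicts the finiteness of the fibers.

We can therefore fix a dense open set $\mc U\subset M_m$ such that, for $A_0\in\mc U$:
\begin{enumerate}
\item[(U1)] $C(A_0,\eta)$ is irreducible;
\item[(U2)] $y$ takes $\delta$ distinct values on $\gamma_\eta^{-1}(E-A_0)$;
\item[(U3)] $G\mapsto\Tr(A_0G)$ takes $\delta$ distinct values on $\gamma_\eta^{-1}(E)$.
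\end{enumerate}
For such $A_0$, the set $\Sigma=\Sigma(A_0,\eta)$ is a closed irreducible curve, since $\gamma_\eta$ is finite. It has $\delta$ points over $z=1$ and over all but finitely many other $z$. This is the first assertion of the theorem.

Call $(A_0,A_0',\eta')$ a \emph{match} if $A_0\in\mc U$, $\eta'$ is regular and $\Sigma(A_0',\eta')\supseteq\Sigma$. Over each of the above values of $z$, the second model also has exactly $\delta$ solutions, and $y$ pairs them with the solutions of the first. Thus the solutions $G$ and $G'$ are rational functions on $\Sigma$, holomorphic over these values of $z$.
\end{step}

\begin{step}[Separate the logarithm]\label{log}
For a match, \eqref{primitive} gives
\[
d\log\frac{\det G}{\det G'}=\tfrac12\,d\big(q_\eta(G)-q_{\eta'}(G')\big)
\]
on the compact Riemann surface of $\Sigma$. The right side has no residues. Hence $\det G/\det G'$ has no zeros or poles, so it is constant, and both sides vanish. Using the second identity in \eqref{primitive}, we conclude that
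\begin{equation}\label{constants}
\frac{\det G}{\det G'}\quad\text{and}\quad\Tr(A_0G)-\Tr(A_0'G')\quad\text{are constant on }\Sigma .
\end{equation}
\end{step}

\begin{step}[Rescale a family of counterexamples]\label{rescale}
Let $\mc X$ be the set of matches whose two models are not equivalent. It is constructible by Chevalley's theorem, and invariant under $\mc G$ acting on $(A_0',\eta')$. Suppose for contradiction that its projection to the coordinate $A_0$ is dense. Choose an irreducible component $\mc Y$ of its closure with dense projection. Since $\mc G$ is connected, $\mc Y$ is $\mc G$-invariant.

Let $\mc Y^\circ$ consist of the smooth points of $\mc Y$ which lie in the interior of $\mc X\cap\mc Y$ in $\mc Y$, and at which the projection to $A_0$ is a submersion. This set is dense, open and $\mc G$-invariant.

Let $(\dot A_0,v')$, with $v'=(\dot A_0',\dot\eta')$, be a tangent vector at a point of $\mc Y^\circ$, and realize it by a holomorphic arc. Near $z=1$, the paired solutions vary holomorphically along the arc and keep equal values of $y$. By \eqref{var} and the irreducibility of $\Sigma$,
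\begin{equation}\label{derivative}
\Tr(\dot A_0G)-F_{v'}(G')\quad\text{is constant on }\Sigma .
\end{equation}

Choose the tangent vector with $\dot A_0=A_0$, and put $w=v'-(A_0',0)$. By \eqref{constants} and \eqref{derivative}, $F_w(G')$ is constant on $\Sigma$. Apply Lemma \ref{fiber}(3) to the fiber over $z=1$. It gives $X,Y$ such that
\[
F_w(Z)=\Tr\big((XZ+ZY)(\eta'(Z)+A_0'-E)\big)
\]
as polynomials in $Z$; there is no constant term since $F_w(0)=0$. On the fiber over another generic $z$, this reads
\[
F_w(G')=(z-1)\Tr\big(G'(EX+YE)\big)-\Tr(X+Y).
\]
So $EX+YE=0$, again by Lemma \ref{fiber}(3). By \eqref{tangent}, $w$ is tangent to the $\mc G$-orbit, and hence $(0,w)$ is tangent to $\mc Y$.

It follows that $(A_0,A_0',0)$ is tangent to $\mc Y$ at every point of $\mc Y^\circ$. The corresponding derivation preserves the ideal of $\mc Y$. Therefore $\mc Y$ is invariant under
\[
(A_0,A_0',\eta')\mapsto(\lambda A_0,\lambda A_0',\eta').
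\]
\end{step}

\begin{step}[Let the scale tend to zero]\label{zero}
Fix a point of $\mc Y^\circ$ and a tangent vector $(\dot A_0,\dot A_0',\dot\eta')$ there. For all but finitely many $\lambda$, the rescaled point lies in $\mc Y^\circ$ and has the tangent vector $(\lambda\dot A_0,\lambda\dot A_0',\dot\eta')$. Consider its $\delta$ pairs of solutions over $z=1$. By Lemma \ref{fiber}(1), along some sequence $\lambda\to0$ they converge to pairs
\[
(G_j,G_j')\in\gamma_\eta^{-1}(E)\times\gamma_{\eta'}^{-1}(E),\qquad j=1,\dots,\delta .
\]
The $G_j$ are distinct, because $\gamma_\eta$ is a covering near $E$.

We now pass to the limit in the equality of the values of $y$, in the second part of \eqref{constants} divided by $\lambda$, and in \eqref{derivative}. This gives
\begin{align}
&\Tr(EG_j)=\Tr(EG_j')\quad\text{for all }j,\label{lim1}\\
&\Tr(A_0G_j)-\Tr(A_0'G_j')\quad\text{is independent of }j,\label{lim2}\\
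&q_{\dot\eta'}(G_j')\quad\text{is independent of }j.\label{lim3}
\end{align}
By \eqref{lim2} and (U3), the $G_j'$ are also distinct. So Lemma \ref{fiber}(3) applies to $\gamma_{\eta'}^{-1}(E)$, and \eqref{lim3} yields
\[
\tfrac12q_{\dot\eta'}(Z)=\Tr\big((XZ+ZY)(\eta'(Z)-E)\big)
\]
for some $X,Y$. The linear terms give $EX+YE=0$. The quadratic terms then say that $\dot\eta'$ is tangent to the $\mc G$-orbit of $\eta'$.

The closure of the image of $\mc Y$ in $\mc S$ is irreducible and $\mc G$-invariant. We have shown that its generic tangent spaces are tangent to orbits, so it contains a dense open orbit. Fix $\eta'$ in that orbit. Since $\mc G$ does not move $A_0$, the constructible set
\[
\mc Y_0=\{(A_0,A_0')\mid(A_0,A_0',\eta')\in\mc Y^\circ\}
\]
still has dense projection to $A_0$.

There are only finitely many bijections $G_j\mapsto G_j'$ between the two fixed fibers over $E$. For each of them, \eqref{lim2} defines a linear space of pairs $(A_0,A_0')$, whose two projections are injective by Lemma \ref{fiber}(3). The spaces belonging to bijections which satisfy \eqref{lim1} cover $\mc Y_0$. One of them meets $\mc Y_0$ in a set with dense projection, so it is the graph of a linear bijection $\Psi$ of $M_m$. We obtain
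\begin{equation}\label{linear}
\Psi(E)=E,\qquad(A_0,\Psi(A_0),\eta')\in\mc X\quad\text{for generic }A_0,
\end{equation}
where the first equality follows from \eqref{lim1}.
\end{step}

\begin{step}[Let the scale tend to infinity]\label{infinity}
Put $B=E-A_0$. By \eqref{linear} and \eqref{constants}, for generic $B$ the fibers $\gamma_\eta^{-1}(B)$ and $\gamma_{\eta'}^{-1}(\Psi(B))$ are paired, with the same ratio $c(B)=\det G/\det G'$ for all pairs. By Lemma \ref{fiber}(2), $c(B)^\delta$ is a nonzero constant. In particular $c$ takes finitely many values.

Fix a generic invertible $B$ and let $\lambda\to\infty$. By the implicit function theorem, $\gamma_\eta(G)=\lambda B$ has a solution $G=\lambda^{-1}B^{-1}+O(\lambda^{-3})$. Let $G'$ be its partner. Then $G'^{-1}=O(\lambda)$ by Lemma \ref{fiber}(1), while $|\det G'^{-1}|$ is comparable to $\lambda^m$. Cramer's rule gives $G'=O(\lambda^{-1})$. Therefore
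\[
G'^{-1}=\lambda\Psi(B)-\eta'(G')=\lambda\Psi(B)+O(\lambda^{-1}),
\]
and $c(\lambda B)\to\det\Psi(B)/\det B$. This rational function of $B$ takes finitely many nonzero values on a dense open set, so it is a nonzero constant.

By Frobenius' theorem \cite{Fr97}, a linear map of $M_m$ which multiplies the determinant by a nonzero constant has the form $B\mapsto gBh$ or $B\mapsto gB^Th$. Here $gEh=E$ by \eqref{linear}. Replacing the second model by an equivalent one, we may assume that $\Psi$ is the identity.

Now $c(\lambda B)\to1$, so $c(\lambda B)=1$ for large $\lambda$. From $G^{-1}=\lambda B-\eta(G)$ we get
\[
\det G^{-1}=\lambda^m\det B\,\big(1-\lambda^{-2}q_\eta(B^{-1})+O(\lambda^{-4})\big),
\]
and the same expansion holds for $G'$ with $\eta'$. Hence $q_\eta=q_{\eta'}$ on a dense set, and $\eta=\eta'$. This contradicts \eqref{linear} and proves Theorem \ref{complex}.
\end{step}

\begin{step}[Return to moments and Hermitian coefficients]\label{real}
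Let $n\geq2m$. The complex tuples $A$ for which the conclusion of Theorem \ref{complex} fails form a constructible set. It is not dense, by Proposition \ref{good} and Theorem \ref{complex}. Choose $\Delta\neq0$ vanishing on this set, and also wherever the block $(A_0)_{22}$ is singular. Let $A,A'$ be as in Theorem \ref{main}.

By Proposition \ref{physical}, the germ $(z,G'(z))$ lies on a one-dimensional component $C'$ of $C(A_0',\eta_{A'})$, and $d\gamma_{\eta_{A'}}$ is invertible at all but finitely many points of $C'$. By B\'ezout's inequality, the closure of the image of $C'$ in the $(z,y)$-plane is an irreducible curve of degree at most $2^{m^2}$. The same bound holds for $\Sigma=\Sigma(A_0,\eta_A)$.

In the affine coordinates $1/z$ and $y/z$, each of these two curves has a branch $y/z=k\sum\mu_jz^{-j-2}$, with its own moments $\mu_j$. Since the first $4^{m^2}$ moments agree, the intersection multiplicity exceeds $4^{m^2}$. Hence the curves coincide.

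It follows that $\gamma_{\eta_{A'}}$ has a fiber with at least $\delta$ isolated points, so $\eta_{A'}$ is regular by Lemma \ref{fiber}. Then $\Sigma(A_0',\eta_{A'})$ is closed and contains $\Sigma$. By the choice of $\Delta$, the two models are equivalent.

Replace $A$ by $\bar A=A^T$ if necessary, and add zero coefficients so that it has $n'$ variables. For some $(g,h)$ as in \eqref{gauge},
\[
A_0'=gA_0h,\qquad\sum_{i\geq1}A_i'\otimes A_i'=\sum_{i\geq1}gA_ih\otimes gA_ih .
\]
Consider the two maps $M_m^*\to\C^{n'}$ given by $\ell\mapsto(\ell(A_i'))_i$ and $\ell\mapsto(\ell(gA_ih))_i$. They pull the standard bilinear form back to the same form. Their images are complexifications of real subspaces, and are therefore nondegenerate. So the maps have the same kernel, and by Witt's theorem they differ by an element of $O(n',\C)$. Taking Schur complements and using \eqref{gauge}, we find that $(A_0')_{22}$ is invertible and
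\[
f_{A'}(x)=Tf_A(Ox)T^{-1},\qquad T\in GL_k,\quad O\in O(n',\C).
\]

The compact group $U(k)\times O(n')$ acts on the real space of self-adjoint $k\times k$ matrix polynomials of degree at most $j$. Its polynomial invariants separate its orbits, and they extend to invariants of $GL_k\times O(n',\C)$. So for each $j$, the truncations of $f_A$ and $f_{A'}$ lie in the same compact orbit. The sets of group elements relating them are nonempty, compact and decreasing in $j$. An element of their intersection proves Theorem \ref{main}.
\end{step}

\begin{proof}[Proof of Corollary \ref{cubic}]
Summing over non-crossing pairings of the circular elements gives
\[
\tau(p_A^j)=\sum_{\pi\in NC(j)}\ \prod_{V\in\pi}(\Tr\otimes\tau)\big(L_A(s)^{|V|}\big).
\]
Thus the free cumulants of $p_A$ are $m$ times the moments of $L_A(s)$, and Theorem \ref{main} applies with $k=m$. Conjugating $L_A$ by $U$ is the orthogonal substitution $c\mapsto U^*c$. Replacing $A$ by $\bar A$ is the reversal of words, followed by the orthogonal substitution $c_a\leftrightarrow c_a^*$.
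\end{proof}

\section{Sums of Polynomials of One Variable}\label{sums}

\noindent The residue argument of Step \ref{log} also proves Theorem \ref{cramer}.

\begin{proof}[Proof of Theorem \ref{cramer}]
We may discard constant summands. For small $\theta$, let $z_i(\theta)$ be the inverse of the Cauchy transform of $p_i(s_i)$. By additivity of the $R$-transform,
\[
\sum_{i=1}^lz_i=\frac l\theta+P(\theta),
\]
where $P$ is a polynomial by hypothesis. Let $x_{ij}$ be the roots of $p_i(x)=z_i$. Let $w_{ij}$ be the semicircular Cauchy transform at $x_{ij}$, so that $w_{ij}+w_{ij}^{-1}=x_{ij}$. Partial fractions give
\begin{equation}\label{theta}
\theta=\sum_j\frac{w_{ij}}{p_i'(x_{ij})}\qquad\text{for each }i .
\end{equation}
All these functions are algebraic in $\theta$, so they are meromorphic on one compact connected Riemann surface. By \eqref{theta},
\[
\theta\,dz_i=\sum_jw_{ij}\,dx_{ij}=\sum_j\big(\tfrac12\,d(w_{ij}^2)-d\log w_{ij}\big).
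\]
Summing over $i$, we see that $d\log\big(\theta^{-l}\prod_{i,j}w_{ij}\big)$ is the differential of a meromorphic function. It has no residues, so
\begin{equation}\label{product}
\prod_{i,j}w_{ij}=c\,\theta^l\qquad\text{with }c\neq0 .
\end{equation}

Consider a pole of $\theta$. If $p_i$ has degree one, then $w_{i1}$ is a constant multiple of $\theta$. Suppose $p_i$ has degree at least two. If $z_i$ had a pole here, all the $x_{ij}$ would tend to infinity. Since $|w_{ij}|\leq|x_{ij}|+1$, the right side of \eqref{theta} would stay bounded, which is impossible. So $z_i$ is bounded, and so are the $x_{ij}$ and $w_{ij}$.

The left side of \eqref{product} is therefore $O(\theta^{l_1})$, where $l_1$ is the number of summands of degree one. Hence $l_1=l$.
\end{proof}

\end{document}
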